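# Limits of scalable inference for partially observed interacting systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized filters scale to large collections of interacting dynamic systems by assuming that distant regions are nearly independent given the data. We study what is possible without this assumption. Our models have $U$ units on a network of bounded degree, $N$ observation times, nearest-neighbor dynamics, and densities bounded above and below.

We show that the unadapted bagged filter, with bounded neighborhoods, attains any prescribed log likelihood error per observation for all such models if and only if the networks are hyperfinite. On every expander there is a model whose maximum likelihood estimate converges at rate $(UN)^{-1/2}$, although the complete record of any tenth of the units is uniformly distributed.

We then consider arbitrary algorithms, assuming that learning parity with noise is hard. We construct a finite-state model on a path, with designed covariates and one unknown real parameter, that forgets its state in two steps. Its maximum likelihood estimate converges at rate $(UN)^{-1/2+\epsilon}$, yet no polynomial-time estimator is consistent. For finite-state models on a path, a log likelihood error of $\kappa$ per observation is attainable at cost $UNe^{O(1/\kappa)}$. If noisy parity requires nearly exponential time, the power of $1/\kappa$ in this exponent cannot be lowered, even for data drawn from the model.

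## 1. Introduction

Localization approximates a large filtering problem by a collection of small ones. It is a standard response to the collapse of particle filters in high dimensions (Bengtsson et al., 2008). Examples include the block particle filter (Rebeschini and van Handel, 2015a), its iterated version (Ning and Ionides, 2021), simulation-based composite likelihood (Rimella et al., 2023) and the bagged filters of Ionides et al. (2020).

The theory for bagged filters uses two kinds of mixing. One concerns the latent process alone. The other is conditional on the data, and conditional mixing can fail even when the latent variables are independent (Rebeschini and van Handel, 2015b). Ionides et al. (2020, Sec. 4.1) observed that no known algorithm combines full efficiency, scalability and generality, and they regarded the tradeoff as inevitable. We prove two versions of that assertion.

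The first is unconditional and concerns localization. If a network can be broken into small groups by deleting few edges, the unadapted bagged filter (UBF) has a small error per observation without any mixing assumption. Every other network of bounded degree carries a model with Fisher information of order $UN$ whose localized likelihood is constant.

The second concerns all algorithms, including those given the full transition densities. It assumes the hardness of learning parity with noise (LPN). A line of units with fixed finite state spaces, and with noise in every transition and measurement, can determine a parameter at nearly the parametric rate while revealing nothing about it in polynomial time. Unlike worst-case hardness results for partition functions, this applies to data generated by the model.

Several earlier results are close to ours.

- Approximating a log partition function by cutting a graph is well established (Jung and Shah, 2007). Our upper bound adapts that argument to UBF.
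- El Alaoui and Montanari (2019) proved that local algorithms estimate latent variables optimally on amenable graphs, given a little side information, and can fail on random regular graphs. Our converse concerns parameters and covers every family that is not hyperfinite. It uses the familiar link between expansion and limited independence (Alekhnovich, 2003; Mossel et al., 2006), and resembles the characterization of amenable groups by linear cellular automata (Bartholdi, 2019).
- Mossel and Roch (2006) used LPN to show that learning an unknown hidden Markov model is hard. There, each likelihood is easy to evaluate and the difficulty is a search over models. Our model is known up to one real number.
- Applebaum et al. (2010) obtained cryptographic hardness from one step of a planar cellular automaton whose output is seen exactly. We borrow their idea of laying out a linear code through local differences. Observation noise destroys a layout made of thin wires, so we protect the wires using a contour argument of the kind in Dennis et al. (2002) and Rebeschini and van Handel (2015b).

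Sec. 2 describes the models and UBF, with the characterization of networks in Sec. 2.1. Sec. 3 constructs the hard model on a path, and Sec. 3.1 gives its theory. Sec. 4 treats particular networks. Complete proofs are in the supplement.

## 2. The unadapted bagged filter on a network

A *network* is a graph on the units $1{:}U$ with degrees at most $\Delta$. A *site* is a pair $(u,n)$ with $u\in1{:}U$ and $n\in1{:}N$. The latent Markov process $\boldsymbol X_n=X_{1:U,n}$ has a fixed initial value. The observations $Y_{u,n}$ are conditionally independent given this process, and the law of $Y_{u,n}$ depends only on $X_{u,n}$. Densities may vary between sites, for example through known covariates. We write $\ell$ or $\ell(\theta)$ for the log likelihood and $\hat\theta$ for any maximizer.

Order the sites by time and then by unit. UBF (Ionides et al., 2020) requires a neighborhood $B_{u,n}$ of sites preceding $(u,n)$.

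---

**UBF. Unadapted bagged filter.**

**input:** simulator; measurement densities; neighborhoods $B_{u,n}$; number of replicates $\mathcal I$; data $y$

**algorithm:**

1. Simulate independent trajectories $\boldsymbol X_{1:N,i}$ for $i\in1{:}\mathcal I$.
2. Set $w^M_{u,n,i}=f_{Y_{u,n}|X_{u,n}}(y_{u,n}\mid X_{u,n,i})$ and $w^P_{u,n,i}=\prod_{(u',n')\in B_{u,n}}w^M_{u',n',i}$.

**output:** $\ell^{\rm MC}=\sum_{u,n}\log\big(\sum_i w^M_{u,n,i}w^P_{u,n,i}\big/\sum_i w^P_{u,n,i}\big)$

---

As $\mathcal I\to\infty$, the output converges to the localized log likelihood
$$\ell^{B}=\sum_{u,n}\log f(y_{u,n}\mid y_{B_{u,n}}).$$

### 2.1 Localization theory

**Assumption 1.** Given $\boldsymbol X_{n-1}$, the variables $X_{u,n}$ are independent. The law of $X_{u,n}$ depends only on the previous states of $u$ and its neighbors.

**Assumption 2.** Each unit's transition and measurement densities, with respect to fixed reference probability measures, lie in $[Q^{-1},Q]$.

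**Assumption 3.** The unit state and observation spaces have at most $Q$ elements and uniform reference measures. There are independent random variables, one per site, such that $(X_{u,n},Y_{u,n})$ is a function of those within network distance $R$ and time lag $R$.

Assumptions 1 and 2 allow strong coupling and long memory, and our positive result needs only these. Our counterexamples also satisfy Assumption 3, under which distant regions are exactly independent.

Call a network *$(\delta,b)$-separable* if deleting at most $\delta U$ edges can leave components of at most $b$ units. A family of networks is *hyperfinite* if for every $\delta>0$ there is a $b$ for which all its members are $(\delta,b)$-separable (Elek, 2007).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold on a $(\delta,b)$-separable network, and let $T\ge1$ be an integer. There are neighborhoods of fewer than $bT$ sites such that, for all data,*
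$$|\ell^B-\ell|\le(4\delta+2/T)\,UN\log Q,\qquad \mathbb E|\ell^{\rm MC}-\ell^B|\le UN\,Q^{2bT}\,\mathcal I^{-1/2}.$$
*If each unit has at most $Q$ states, and the transition probabilities and the components are given, then $\ell$ can be computed to within $2\delta UN\log Q$ in $O(UNQ^{2b})$ arithmetic operations.*

*Proof.* See Sec. S1. Decoupling the blocks changes the likelihood by at most a factor $Q$ for each boundary site. ∎

The converse involves the same size $b$, up to a factor of five.

**Theorem 2.** *For every $\Delta$ and $\delta>0$ there are constants $Q$, $R$ and $c>0$ with the following property. Let $b\ge1$ and $N\ge R$, and take any network that is not $(\delta,b)$-separable. It carries a model with parameter $\theta\in[1/8,1/4]$, satisfying Assumptions 1–3, such that for every $\theta$:*

*(a) For each set $S$ of at most $b/5$ units, $Y_{S,1:N}$ is uniformly distributed.*

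*(b) Both $\mathbb E_\theta\ell(\theta)$ and the Fisher information are at least $cUN$, and for all $t>0$,*
$$\mathbb P_\theta\big(\sqrt{UN}\,|\hat\theta-\theta|\ge t\big)\le c^{-1}e^{-ct^2}.$$

*Proof.* The full argument is in Sec. S2. A fixed fraction of the network forms a subgraph in which small sets expand. On this subgraph we build a local linear code whose small projections are uniform, and observe it with noise level $\theta$. The full data have an entropy deficit of order $UN$, which decreases at a definite rate as $\theta$ grows. ∎

Part (a) applies beyond UBF. Every composite likelihood whose factors each involve at most $b/5$ units is constant. Every summary statistic that is a sum of terms of that size has a mean free of $\theta$.

**Corollary 1.** *For a family of networks of bounded degree, the following are equivalent.*

*(i) The family is hyperfinite.*

*(ii) For every $Q$ and $\epsilon>0$ there is a $b$ such that every model on these networks satisfying Assumptions 1 and 2 admits neighborhoods of at most $b$ sites with $\mathbb E|\ell^B-\ell|\le\epsilon UN$, for data drawn from the model.*

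*Proof.* Theorem 1 shows that (i) implies (ii), and also that a bounded number of replicates suffices. If (i) fails, there is a $\delta$ such that for every $b$ some member is not $(\delta,5b+5)$-separable. In the model of Theorem 2, all neighborhoods of at most $b$ sites give $\ell^B=0$, whereas $\mathbb E\ell\ge cUN$. Neither $Q$ nor $c$ depends on $b$, so (ii) fails. ∎

## 3. A hard model on a path

On a path, Theorem 1 makes the error per observation small. The total error can still exceed the log likelihood differences needed for inference. We construct a model for which, assuming LPN is hard, no scalable algorithm repairs this. Arithmetic on bits is modulo 2.

Fix $\tau\in(0,1/2)$ and a small dyadic constant $p>0$, chosen in Sec. S3. For an integer $k$, put
$$\gamma=(1-2\tau)/8,\qquad m=\lceil k/\gamma^2\rceil,\qquad\lambda=\lceil48\log k\rceil.$$
The sites of a path form a planar grid. A *panel* is a rectangle of $k\lambda$ units and $2m\lambda$ times. It is divided into $\lambda\times\lambda$ *cells* $(i,j)$, where $i\in1{:}k$ indexes space and $j\in1{:}2m$ indexes time. We place
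$$L=\lfloor U/(k\lambda)\rfloor\,\lfloor(N-1)/(2m\lambda)\rfloor$$
disjoint panels before time $N$. Each has its own independent uniform $2m\times k$ binary matrix $A$. The layout and the matrices are known covariates. Probabilities below include the draw of these matrices.

Every site $v$ carries two independent fair bits, $\xi_v$ and $\zeta_v$. Each panel has the following *checks*.

1. For adjacent $v,v'$ in the same cell: $\xi_v+\xi_{v'}$ and $\zeta_v+\zeta_{v'}$.
2. For adjacent $v$ in cell $(i,j)$ and $v'$ in cell $(i,j+1)$: $\xi_v+\xi_{v'}$.
3. For adjacent $v$ in cell $(i,j)$ and $v'$ in cell $(i-1,j)$: $\zeta_v+\zeta_{v'}+A_{ji}\xi_v$. When $i=1$, $v$ runs along the first unit of the panel and $\zeta_{v'}$ is omitted.
4. For one fixed site $v_j$ in each cell $(k,j)$: the *readout* $\zeta_{v_j}$.

The data are the checks after independent flips. The flip probability is $p$ for types 1–3 and $\tau$ for readouts. For $j>m$, an independent bit $W_j\sim{\rm Bernoulli}(\theta)$ is also added to readout $j$. The only unknown is $\theta\in[0,1]$.

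To express this *panel model* in the form of Sec. 2, attach each check to $v=(u,n)$, labeling adjacent pairs so that $v'$ is $(u-1,n)$ or $(u,n+1)$. At most five checks are attached to a site, and we pad with zeros. The state $X_{u,n+1}$ consists of its two fresh bits and noisy copies of the five checks attached to $(u,n)$. The observation is a further noisy copy of those five bits.

Each flip probability $q\in\{p,\tau\}$ is split between these two stages, using probability $q'$ at each, where $(1-2q')^2=1-2q$. The bit $W_j$ enters at the measurement stage. Thus, for all values of the covariates, Assumptions 1–3 hold with $R=1$ and with $Q$ depending only on $\tau$. The state $\boldsymbol X_{n+2}$ is independent of $\boldsymbol X_n$.

### 3.1 Hardness theory

An LPN sample of dimension $k$ is a pair $(a,\,a\cdot s+e)$. The vector $s\in\{0,1\}^k$ is uniform and common to all samples. Each sample has a fresh uniform $a$ and a fresh $e\sim{\rm Bernoulli}(\tau)$. The *advantage* of an algorithm is the absolute difference between its acceptance probabilities on LPN samples and on uniform pairs.

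The next theorem is unconditional.

**Theorem 3.** *There is a constant $C$, depending only on $\tau$, such that the following hold for all large $k$ and all $U,N\ge Ck\log k$.*

*(a) For every $\theta$, with probability at least $1-1/k$,*
$$|\hat\theta-\theta|\le Ck(\log k)^{3/2}(UN)^{-1/2}.$$

*(b) If $\theta=0$, then $\ell(0)-\ell(1/2)>k$ with probability at least $1-C/k$.*

*(c) For each panel site $v$, some function of the data and covariates equals $\xi_v$ with probability at least $4/5$.*

*(d) Fix dyadic $\theta$ and $\theta'$. A test whose acceptance probabilities at these values differ by $\epsilon$ yields two LPN algorithms in dimension $k$ whose advantages sum to at least $\epsilon$. An algorithm that guesses $\xi_v$ with probability $1/2+\epsilon$ at $\theta$ yields an LPN algorithm in dimension $k-1$ with advantage $\epsilon$. Each reduction makes one call and adds time polynomial in $UN$.*

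*Proof.* The full argument is in Sec. S3. Despite the noise, checks of types 1–3 determine most latent bits up to a symmetry indexed by $s\in\{0,1\}^k$. Breaking that symmetry with the readouts is an LPN problem. Exhaustive search solves it, giving (a)–(c). The same symmetry converts LPN samples into an exact draw from the model, giving (d). ∎

We use two strengths of the LPN conjecture (Blum et al., 1994), at the fixed noise level $\tau$.

**Assumption 4.** Every randomized algorithm with running time polynomial in $k$ has advantage tending to zero.

**Assumption 5.** For a given $\alpha\in(0,1)$, the same holds for running time $\exp\{O(k^\alpha)\}$.

The best known running time is $2^{O(k/\log k)}$ (Blum et al., 2003), which is compatible with Assumption 5 for every $\alpha<1$.

**Corollary 2.**

*(i) Suppose Assumption 4 and fix $\epsilon>0$. Along a sequence of panel models with $U=N\to\infty$, we have $\hat\theta-\theta=O_P\{(UN)^{-1/2+\epsilon}\}$. Along the same sequence, every polynomial-time test has asymptotically equal acceptance probabilities at any two dyadic parameter values, so no polynomial-time estimator is consistent. No polynomial-time algorithm guesses $\xi_v$ at a random panel site, for dyadic $\theta$, with probability above $1/2+o(1)$.*

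*(ii) Under Assumption 5, the same holds with $\hat\theta-\theta=O_P\{(\log UN)^{2/\alpha}(UN)^{-1/2}\}$.*

*(iii) Suppose Assumption 5 and let $\beta<\alpha$. Consider algorithms that must approximate $\ell(0)-\ell(1/2)$ in every panel model, with probability at least $2/3$, for data drawn at either of these values. None attains error at most $\kappa UN$ for every input $\kappa>0$ in time ${\rm poly}(UN)\exp(\kappa^{-\beta})$. None attains error at most $1$ in time ${\rm poly}(N)\exp(U^\beta)$.*

*Proof.* For (i), take $U=N=k^{\lceil1/\epsilon\rceil}$. For (ii), take $U=N=\lceil\exp(k^\alpha)\rceil$. In each case, time polynomial in $UN$ is covered by the assumption. Apply Theorem 3(a) and (d), using $k(\log k)^{3/2}\le k^2$. A consistent estimator would give a test by comparison with the midpoint of two parameter values.

For (iii), take $U=N=\lceil Ck\log k\rceil$ and $\kappa=k/(4UN)$. Either algorithm has error at most $k/4$ and running time $\exp\{O(k^\alpha)\}$. Accept when its output exceeds $k/2$. By Theorem 3(b), the acceptance probability at $\theta=0$ is at least $2/3-o(1)$. At $\theta=1/2$, Markov's inequality gives
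$$\mathbb P\{\ell(0)-\ell(1/2)\ge k/4\}\le e^{-k/4},$$
so the acceptance probability is at most $1/3+o(1)$. By Theorem 3(d), this contradicts Assumption 5. ∎

## 4. Examples

### 4.1 Paths

A path is $(1/b,b)$-separable. With $b=\lceil2\kappa^{-1}\log Q\rceil$, Theorem 1 gives error $\kappa$ per observation at cost $UNe^{O(1/\kappa)}$ for finite-state models. The exact forward algorithm costs $Ne^{O(U)}$. If Assumption 5 holds for all $\alpha<1$, Corollary 2(iii) shows that neither exponent can be replaced by a smaller power.

### 4.2 Lattices and planar networks

Cutting a $d$-dimensional box into cubes of side $T$ gives UBF a bias of at most $(4d+2)T^{-1}\log Q$ per observation. Planar networks of bounded degree are also hyperfinite (Lipton and Tarjan, 1980), so Corollary 1 applies to them.

A box contains a path through all its units, and therefore carries the panel model. For that model UBF attains any fixed error per observation with a bounded number of replicates. Under Assumption 4, consistent estimation is nevertheless intractable.

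### 4.3 Expanders

Suppose every set $S$ of at most $U/2$ units has at least $h|S|$ outgoing edges. Random regular networks of degree at least three have this property, for some $h>0$, with probability tending to one. Reducing all components to size at most $U/2$ requires deleting at least $hU/2$ edges. Theorem 2 therefore applies with $\delta=h/3$ and $b=U/2$. The full data give the parametric rate, while any $U/10$ units carry no information however long they are observed.

## 5. Discussion

Bounded densities, local dynamics and unconditional mixing are natural conditions to check in an application. Our results show that they do not guarantee scalable inference. On networks that are not hyperfinite, they do not even guarantee a small localization error per observation. On a path they do, but all the information about a parameter can lie in the remaining error. Guarantees for parameter estimation need further structure, such as conditional mixing or identifiability from small neighborhoods.

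Corollary 2 is conditional, and an unconditional version is beyond present complexity theory. The existence of efficiently simulated distributions that are statistically far apart but computationally indistinguishable implies the existence of pseudorandom generators (Goldreich, 1990).

Our counterexamples are designed, and their densities vary between sites. We make no hardness claim for translation-invariant models or for a particular scientific model. Dense networks, such as those arising from gravity coupling, are outside our assumptions. Theorem 2 rules out local statistics rather than all algorithms, and the matching computational exponents are established only for paths.

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proceedings of FOCS*.

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th edition. Wiley.

Applebaum, B., Ishai, Y., and Kushilevitz, E. (2010). Cryptography by cellular automata or how fast can complexity emerge in nature? *Innovations in Computer Science*.

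Bartholdi, L. (2019). Amenability of groups is characterized by Myhill's theorem. With an appendix by D. Kielak. *Journal of the European Mathematical Society*, 21.

Bengtsson, T., Bickel, P., and Li, B. (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. In *Probability and Statistics: Essays in Honor of David A. Freedman*.

Blum, A., Furst, M., Kearns, M., and Lipton, R. J. (1994). Cryptographic primitives based on hard learning problems. *CRYPTO '93*.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50.

Dennis, E., Kitaev, A., Landahl, A., and Preskill, J. (2002). Topological quantum memory. *Journal of Mathematical Physics*, 43.

El Alaoui, A. and Montanari, A. (2019). On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

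Elek, G. (2007). The combinatorial cost. *L'Enseignement Mathématique*, 53.

Goldreich, O. (1990). A note on computational indistinguishability. *Information Processing Letters*, 34.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Ionides, E. L., Asfaw, K., Park, J., and King, A. A. (2020). Bagged filters for partially observed interacting systems. arXiv:2002.05211.

Jung, K. and Shah, D. (2007). Local algorithms for approximate inference in minor-excluded graphs. *Advances in Neural Information Processing Systems*, 20.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, 9.

Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16.

Mossel, E., Shpilka, A., and Trevisan, L. (2006). On ε-biased generators in NC⁰. *Random Structures & Algorithms*, 29.

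Ning, N. and Ionides, E. L. (2021). Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality. arXiv:2110.10745.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62.

Rebeschini, P. and van Handel, R. (2015a). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25.

Rebeschini, P. and van Handel, R. (2015b). Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20.

Rimella, L., Jewell, C., and Fearnhead, P. (2023). Simulation based composite likelihood. arXiv:2310.10761.

---

# Supplement

## S1. Separable networks: Proof of Theorem 1

Delete the edges given by separability, and divide time into consecutive intervals of length $T$, the last possibly shorter. A *block* is the product of a component and an interval. Let $B_{u,n}$ consist of the earlier sites in the block containing $(u,n)$. By telescoping,
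$$\ell^B=\sum_{\Lambda}\log f(y_\Lambda),\qquad \ell^{\rm MC}=\sum_\Lambda\log\Big(\frac1{\mathcal I}\sum_i\prod_{(u,n)\in\Lambda}w^M_{u,n,i}\Big),\tag{S1}$$
where $\Lambda$ ranges over the blocks.

Call $(u,n)$ *exposed* if $u$ is an endpoint of a deleted edge or $n\in\{T+1,2T+1,\dots\}$. Let $e_\Lambda$ count the exposed sites in $\Lambda$. Their total $e$ is at most $(2\delta+1/T)UN$.

Define a model $\tilde f$ by replacing the transition density at each exposed site with $1$. Its blocks are independent. The latent densities of the two models differ by a factor of at most $Q^e$, so
$$\Big|\ell-\sum_\Lambda\log\tilde f(y_\Lambda)\Big|\le e\log Q.\tag{S2}$$

Now fix a block. Under the original model, the density of its states at time $n$, given its earlier states, is a conditional average of a product of unit transition densities. The factors at unexposed sites depend only on states in the block and the fixed initial value, so they come outside the average. Each remaining factor lies in $[Q^{-1},Q]$.

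Multiplying over time gives $Q^{-e_\Lambda}\le f(x_\Lambda)/\tilde f(x_\Lambda)\le Q^{e_\Lambda}$. Integrating against the measurement densities gives the same bounds for $y_\Lambda$. With (S1) and (S2), this proves $|\ell^B-\ell|\le2e\log Q$.

Each product of weights in (S1) lies in $[Q^{-bT},Q^{bT}]$ and has mean $f(y_\Lambda)$. Its average therefore has mean absolute error at most $Q^{bT}\mathcal I^{-1/2}$. The logarithm is $Q^{bT}$-Lipschitz on this interval, and there are at most $UN$ blocks. This proves the Monte Carlo bound.

Finally, take $T=N$, so that $e\le2\delta UN$. For a component of $b'\le b$ units, the forward algorithm computes $\tilde f(y_\Lambda)$ in $O(Nb'Q^{2b'})$ operations. Summing over components and using (S2) completes the proof. ∎

## S2. Nonseparable networks: Proof of Theorem 2

Constants in this section depend only on $\Delta$ and $\delta$.

**An expanding subgraph.** Repeatedly remove a nonempty set $S$ of at most $b$ remaining units that has at most $\delta|S|/2$ edges to the other remaining units. Let $H$ be the induced subgraph left when this is no longer possible.

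The removals cut at most $\delta U/2$ edges. If $|H|\le\delta U/\Delta$, then $H$ has at most $\delta U/2$ edges, and deleting these too would make the network $(\delta,b)$-separable. Hence
$$|H|>\delta U/\Delta.\tag{S3}$$

Every $S\subset H$ with $|S|\le b$ has at least $\delta|S|/(2\Delta)$ neighbors in $H\setminus S$. Choose an integer $r$ with $\{1+\delta/(2\Delta)\}^r\ge5$. Measure distances in $H$, and write $S^r$ for the units within distance $r$ of $S$. Successive neighborhoods of $S$ keep growing at the stated rate unless they exceed size $b$. Thus
$$|S^r|\ge5|S|\qquad\text{whenever }|S|\le b/5.\tag{S4}$$

**A local linear code.** Let $H'$ join units of $H$ at distance at most $2r$. Its degrees are bounded by a constant $D\ge2$. Choose an integer $a$ with $2^a\ge6D^2$. For $u,w\in H$ at distance at most $r$, let $A_{uw}$ be a $4a\times a$ binary matrix, and put $A_{uw}=0$ otherwise. We claim that these blocks can be chosen so that the rows of $A$ belonging to any set of at most $b/5$ units are linearly independent.

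Choose the permitted blocks independently and uniformly. For each nonempty $S$ that is connected in $H'$ and has $|S|\le b/5$, define an event $\mathcal E_S$: there are nonzero vectors $z_u\in\{0,1\}^{4a}$, $u\in S$, such that $\sum_{u\in S}z_u^\top A_{uw}=0$ for every $w$. For fixed $(z_u)$, these sums are independent and uniform as $w$ ranges over $S^r$. By (S4),
$$\mathbb P(\mathcal E_S)\le2^{4a|S|}\,2^{-5a|S|}\le(6D^2)^{-|S|}.$$

The event $\mathcal E_S$ is independent of the collection of events indexed by sets disjoint from $S$. By the Lovász local lemma (Alon and Spencer, 2016), all the events can be avoided if there are $x_S\in(0,1)$ with
$$\mathbb P(\mathcal E_S)\le x_S\prod_{S':\,S'\cap S\ne\emptyset}(1-x_{S'}).\tag{S5}$$
Take $x_S=(4D^2)^{-|S|}$. At most $D^{2j}$ connected sets of size $j$ contain a given unit, since each is traced by a tour of a spanning tree. Therefore $\sum_{S\ni u}x_S\le1/3$. The product in (S5) is then at least $(2/3)^{|S|}$, so (S5) holds.

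Fix $A$ avoiding all the events. Distinct $H'$-components of a set of units involve disjoint columns of $A$. Any dependence among the rows of at most $b/5$ units would thus restrict to one with connected support. This proves the claim.

**The dynamics.** Time runs in cycles of length $R=r+2$. Each $u\in H$ has an $a$-bit register for every unit within distance $r$, and a $4a$-bit output register. Pad all states to a common constant length $M$.

- In phase $0$, unit $u$ clears its state and writes a fresh uniform vector $\xi_u$ in its own register.
- In phase $t\in1{:}r$, it copies the register for each $w$ at distance $t$ from a neighbor at distance $t-1$ from $w$. It retains its other registers.
- In phase $r+1$, it applies the blocks $A_{uw}$ to its registers and writes the sum in the output register.

Units outside $H$ write zeros. After each phase, every state bit is flipped independently with probability $p_1>0$. Choose $p_1$ so small that the $RM$ flips of one unit in one cycle have total entropy at most one bit.

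In phase $r+1$, the observation at $u\in H$ is its output register, with an independent uniform vector added with probability $\theta$. All other observations are independent and uniform on $\{0,1\}^{4a}$. Assumptions 1–3 hold with a constant $Q$.

Cycles are independent. In each complete cycle, the final observations on $H$ equal $A\xi$ plus noise independent of $\xi$. The claim about the rows of $A$ now proves (a).

**An entropy deficit.** These $4a|H|$ observed bits are determined by $\xi$, the flips in $H$, and the measurement noise. Per unit, those have entropy at most $a$, $1$ and $1+4a\theta\le1+a$ bits. The entropy of the observations therefore falls short of its maximum by at least $(2a-2)|H|$ bits, which exceeds $|H|$ nats.

Put $K(\theta)=\mathbb E_\theta\ell(\theta)$. This is the Kullback–Leibler divergence of the data from the uniform law. By (S3),
$$K(\theta)\ge|H|\lfloor N/R\rfloor\ge c_1UN.\tag{S6}$$

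**Separation of parameter values.** Let $\theta<\theta'$ and $\rho=(\theta'-\theta)/(1-\theta)$. Data at $\theta'$ are obtained from data at $\theta$ by independently replacing each observation, with probability $\rho$, by a uniform one.

Shearer's inequality (Alon and Spencer, 2016) states that a random set of coordinates containing each with probability $1-\rho$ retains, on average, at least a fraction $1-\rho$ of the joint entropy. It therefore retains at most that fraction of the divergence from the uniform law. By convexity of the divergence, $K(\theta')\le(1-\rho)K(\theta)$. Also $\mathbb E_{\theta'}\ell(\theta)\le K(\theta')$. Hence
$$\mathbb E_\theta\ell(\theta)-\mathbb E_{\theta'}\ell(\theta)\ge\rho K(\theta)\ge c_1(\theta'-\theta)UN.\tag{S7}$$

We now treat the log density as a Lipschitz statistic, as in Polyanskiy and Wu (2016). Changing one observation changes $\ell(\theta)$ by at most $2\log Q$. Each of the $UN$ independent variables in Assumption 3 affects a bounded number of observations. The bounded differences inequality shows that $\ell(\theta)$ is sub-Gaussian with variance proxy $C_1UN$ under both parameter values.

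The Fisher information is at most that of the complete data, which is at most $C_2UN$. By (S7), Lemma S1 applies with $J$ and $J'$ both proportional to $UN$. Together with (S6), it proves (b). ∎

The following lemma is a simple case of the method of Ibragimov and Has'minskii (1981).

**Lemma S1.** *Let $f_\theta$ be positive probability mass functions on a finite set, continuously differentiable on a compact interval, with Fisher information at most $J'$. Suppose that for each $\theta,\theta'$ some statistic is sub-Gaussian with variance proxy $\omega^2>0$ under both laws, with means differing by at least $\omega\sqrt{8J}\,|\theta-\theta'|$. Then the Fisher information is at least $8J$, and*
$$\mathbb P_\theta(|\hat\theta-\theta|\ge t)\le16(1+J'/J)\,e^{-Jt^2/4}.$$

*Proof.* Let $\phi$ be the statistic and $g=\mathbb E_\theta\phi-\mathbb E_{\theta'}\phi$. For any real $x$, the Cauchy–Schwarz inequality gives
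$$\sum\sqrt{f_\theta f_{\theta'}}\le\big(\mathbb E_\theta e^{-x\phi}\,\mathbb E_{\theta'}e^{x\phi}\big)^{1/2}\le\exp\{(-xg+x^2\omega^2)/2\}.$$
Taking $x=g/(2\omega^2)$ bounds the left side by $\exp\{-J(\theta-\theta')^2\}$. Letting $\theta'\to\theta$ gives the lower bound on information.

Put $Z(\theta')=(f_{\theta'}/f_\theta)^{1/2}$. Its derivative satisfies $\mathbb E_\theta\dot Z^2\le J'/4$. Consider an interval of length $\eta$ at distance at least $t$ from $\theta$. If it contains $\hat\theta$, then $Z$ reaches $1$ there. So either $Z\ge1/2$ at its left endpoint or $\int|\dot Z|\ge1/2$ over it. By Markov's inequality, this has probability at most $2e^{-Jt^2}+\eta^2J'$.

Cover the parameter values with $t\le|\theta'-\theta|\le2t$ by at most $2q$ such intervals of length at most $t/q$, where $q=\lceil e^{Jt^2/2}\rceil$. The probability that they contain $\hat\theta$ is at most
$$(8+2t^2J')e^{-Jt^2/2}\le8(1+J'/J)e^{-Jt^2/4}.$$
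If $Jt^2\ge1$, summing over $t,2t,4t,\dots$ at most doubles this bound. Otherwise the claimed bound exceeds $1$. ∎

## S3. The panel model: Proof of Theorem 3

Constants in this section depend only on $\tau$. Choose $p$ small enough for Lemma S2 below, and so that $2p^{1/8}\le e^{-1/16}$. We first decode one panel, without regard to cost.

**Decoding within cells.** Apply Lemma S2 to the type 1 checks of each cell, separately for $\xi$ and $\zeta$. This gives estimates satisfying
$$\hat\xi_v=\xi_v+\sigma_{ij}+d_v,\qquad\hat\zeta_v=\zeta_v+\sigma'_{ij}+d'_v$$
in cell $(i,j)$. Here $\sigma_{ij}$ and $\sigma'_{ij}$ are unknown offsets, and each residual error $d_v$ or $d'_v$ equals $1$ with probability at most $1/10$.

Checks of types 2 and 3 come in groups of $\lambda$, each lying along a side of a cell. Let $\mathcal G$ be the event that every side of every cell has fewer than $\lambda/8$ residual errors of each kind, and that every such group has fewer than $\lambda/8$ flips. A group has at least $\lambda/8$ flips with probability at most $2^\lambda p^{\lambda/8}\le e^{-\lambda/16}$. There are $O(k^2)$ cells, and $e^{-\lambda/16}\le k^{-3}$. Lemma S2 therefore gives $\mathbb P(\mathcal G^c)=O(1/k)$.

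**Linking the cells.** Add to each observed check of type 2 or 3 the value predicted by $\hat\xi$ and $\hat\zeta$, and take the majority in each group. A check involves at most three latent bits and one flip. On $\mathcal G$, fewer than $\lambda/2$ votes in a group are affected by errors. The majorities then equal
$$\sigma_{ij}+\sigma_{i,j+1}\qquad\text{and}\qquad\sigma'_{ij}+\sigma'_{i-1,j}+A_{ji}\sigma_{ij},$$
where $\sigma'_{0j}=0$.

Put $s_i=\sigma_{i1}$. Summing the first relations over time gives every $\sigma_{ij}+s_i$. Summing the second over space then gives every $\sigma'_{kj}+(As)_j$. Add this last quantity and $\hat\zeta_{v_j}$ to observed readout $j$. The result is a statistic $z_j$ which, on $\mathcal G$, satisfies
$$z_j=(As)_j+\eta_j+W_j,\qquad\eta_j=d'_{v_j}+e_j.\tag{S8}$$
Here $e_j$ is the readout flip, and $W_j=0$ for $j\le m$.

The variable $\eta_j$ depends only on $e_j$ and on the $\zeta$ bits and type 1 flips of cell $(k,j)$. Thus, without conditioning on $\mathcal G$, the $\eta_j$ are independent of one another and of $A$. Moreover,
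$$\mathbb P(\eta_j=1)\le\tfrac12-\tfrac25(1-2\tau)\le\tfrac12-2\gamma.$$

**Recovering the offsets.** In this step, restrict $A$, $z$ and $\eta$ to the first $m$ rows. Let $\hat s$ minimize the Hamming weight $|z+Ax|$ over $x$. Hoeffding's inequality gives
$$\mathbb P\{|\eta|\ge(1/2-\gamma)m\}\le e^{-2\gamma^2m}\le e^{-2k}.$$
For each fixed $x\ne0$, the vector $\eta+Ax$ is uniform, so its weight is at most $(1/2-\gamma)m$ with probability at most $e^{-2k}$. Outside an event of probability at most $2^ke^{-2k}$, we therefore have $|\eta+Ax|>|\eta|$ for all $x\ne0$.

On $\mathcal G$ this forces $\hat s=s$, whatever the dependence between $s$ and $\eta$. All offsets are thus recovered with probability $1-O(1/k)$. Correcting $\hat\xi_v$ by its estimated offset gives $\xi_v$ with probability at least $9/10-O(1/k)$, which proves (c).

**Estimating the parameter.** For $j>m$, put $\widehat W_j=z_j+(A\hat s)_j$. None of the corrections applied to these readouts uses $W$. Hence $\widehat W_j=W_j+\tilde\eta_j$, where $\tilde\eta$ is independent of $W$ and has a law free of $\theta$. By (S8), with probability $1-O(1/k)$ we have $\tilde\eta_j=\eta_j$ for all $j>m$.

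It follows that $V=m^{-1}\sum_{j>m}(-1)^{\widehat W_j}$ has mean $(1-2\theta)\mu$, where $\mu$ is free of $\theta$ and
$$\mu\ge4\gamma-O(1/k)\ge2\gamma.$$
Since $|V|\le1$, its sum over the $L$ independent panels is sub-Gaussian with variance proxy $L$. The parameter enters only $mL$ Bernoulli measurement probabilities, all bounded away from $0$ and $1$. The Fisher information is therefore $O(mL)$.

Apply Lemma S1 to the joint law of data and covariates, with $J=\mu^2L/2$. It gives
$$\mathbb P_\theta(|\hat\theta-\theta|\ge t)\le C_3\,k\exp(-\gamma^2Lt^2/2).$$
Since $L\ge c_2UN/(k\log k)^2$, part (a) follows.

For (b), let $\mathcal E$ be the event that fewer than $(1/2-\gamma)m$ of the bits $\widehat W_j$ in the first panel equal $1$. At $\theta=0$, Hoeffding's inequality for $\eta$ gives $\mathbb P_0(\mathcal E^c)=O(1/k)$. At $\theta=1/2$ these bits are independent and fair, so $\mathbb P_{1/2}(\mathcal E)\le e^{-2k}$. Therefore
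$$\mathbb P_0\{\ell(0)-\ell(1/2)\le k\}\le\mathbb P_0(\mathcal E^c)+e^k\,\mathbb P_{1/2}(\mathcal E)=O(1/k).$$

**The reduction.** For $s\in\{0,1\}^k$, transform the bits in cell $(i,j)$ by
$$\xi_v\mapsto\xi_v+s_i,\qquad\zeta_v\mapsto\zeta_v+\sum_{i'\le i}A_{ji'}s_{i'}.\tag{S9}$$
This preserves every check of types 1–3 and adds $(As)_j$ to readout $j$.

---

**Conversion of parity samples to panel data.**

**input:** dyadic $\theta$; for each panel, $2m$ pairs $(a_j,z_j)$

**algorithm:** for each panel,

1. Use $a_j$ as row $j$ of $A$.
2. Draw independent fair bits $\xi'_v,\zeta'_v$, and generate their noisy checks of types 1–3.
3. Draw $W_j\sim{\rm Bernoulli}(\theta)$ for $j>m$, and put $W_j=0$ otherwise.
4. Set observed readout $j$ to $\zeta'_{v_j}+z_j+W_j$.

**output:** the covariates and observations, with unused slots filled by their noise

---

Suppose the pairs are LPN samples with secret $s$. Let $(\xi,\zeta)$ be the image of $(\xi',\zeta')$ under (S9). Given $s$ and all the samples, these bits are independent and fair across all panels. The output consists of their checks, with the LPN errors serving as readout flips. It therefore has exactly the law of the panel model at $\theta$.

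If the pairs are uniform, the readouts are uniform and independent of the rest of the output. The output law is then free of $\theta$. Composing a test with the conversions at $\theta$ and at $\theta'$ gives two LPN algorithms that behave identically on uniform pairs. The triangle inequality proves the first assertion of (d).

For the second, let $v$ lie in a cell $(i,j)$ and start with pairs of dimension $k-1$. Draw a fair bit $s_i$. Insert a fresh fair bit at position $i$ of each sample vector, and add its product with $s_i$ to that sample's label. Run the conversion, and accept if the algorithm's guess equals $\xi'_v+s_i$.

On LPN samples this is the true $\xi_v$, so the acceptance probability is $1/2+\epsilon$. On uniform pairs, $s_i$ is independent of the output and $\xi'_v$ jointly, so the acceptance probability is $1/2$. ∎

**Lemma S2.** *Let $p$ be a sufficiently small absolute constant and let $\lambda\ge4$. For bits $x_v$ on a $\lambda\times\lambda$ grid, observe $x_v+x_{v'}$ on each edge, with independent flips of probability $p$. There are an estimator $\hat x$ and a bit $\sigma$, the latter depending on $x$ and the flips, such that $d_v=\hat x_v+x_v+\sigma$ has the following properties.*

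*(i) For every $v$, $\mathbb P(d_v=1)\le1/10$.*

*(ii) With probability at least $1-5e^{-\lambda/16}$, each side of the grid has fewer than $\lambda/8$ sites with $d_v=1$.*

*Proof.* Let $\hat x$ minimize the number of disagreements with the observations, with a fixed rule for ties. A *bond* is the set of edges between two complementary nonempty connected sets of vertices. Every edge cut is a disjoint union of bonds. Decompose in this way, by a fixed rule, the cut on which $\hat x+x$ changes value.

Call a bond *heavy* if at least half its edges were flipped. Every bond $F$ in the decomposition is heavy. Indeed, $\hat x$ disagrees with an observation on $F$ exactly when that edge was not flipped. Complementing $\hat x$ on one side of $F$ reverses these disagreements and changes no others, so minimality gives the claim. A fixed bond is heavy with probability at most $(2\sqrt p)^{|F|}$, and these events are independent for disjoint bonds.

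Call $F$ *short* if $|F|<\lambda$. Some row and some column then contain no edge of $F$. They intersect, so they lie on the same side of $F$. Write $S_F$ for the other side. Every row meeting $S_F$ also meets the uncut column, and so contains an edge of $F$. Thus $S_F$ meets at most $|F|$ rows, and similarly at most $|F|$ columns. These are consecutive because $S_F$ is connected.

By planar duality, a bond traces a simple closed curve, or a simple path between boundary points, in the dual grid. A bond of size $l$ is specified by an initial edge, a direction and $l-1$ turns. There are therefore at most $2\lambda^23^l$ bonds of size $l$. At most $16l^23^l$ short bonds of size $l$ have a given vertex in $S_F$. For sufficiently small $p$, uniformly in $\lambda$ and $v$,
$$\sum_{|F|\ge\lambda}(2\sqrt p)^{|F|}\le e^{-\lambda},\qquad\sum_{F\text{ short}:\ v\in S_F}(2e\sqrt p)^{|F|}\le\frac1{16}.\tag{S10}$$

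Suppose all bonds in the decomposition are short. Summing over them modulo 2, the function $\hat x+x+\sum_F\mathbf 1_{S_F}$ changes across no edge. Let $\sigma$ be its constant value. Then $d_v=1$ implies $v\in S_F$ for some bond in the decomposition. If some bond is not short, put $\sigma=0$. By (S10), this case has probability at most $e^{-\lambda}$. Hence $\mathbb P(d_v=1)\le e^{-\lambda}+1/16\le1/10$, proving (i).

Fix a side of the grid, and let $\mathcal F$ be the short bonds for which $S_F$ meets it. Each such $S_F$ contains at most $|F|$ sites of that side. If the decomposition has only short bonds and the side has at least $\lambda/8$ errors, then $\mathcal F$ contains disjoint heavy bonds of total size at least $\lambda/8$. By a union bound over such families and (S10), this has probability at most
$$e^{-\lambda/8}\prod_{F\in\mathcal F}\big\{1+(2e\sqrt p)^{|F|}\big\}\le e^{-\lambda/8+\lambda/16}=e^{-\lambda/16}.$$
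Adding the four sides and the probability of a heavy bond that is not short proves (ii). ∎
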